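\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{On the duration of a game on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Several players wear the names of vertices of a graph $G$ on their foreheads. They know that these vertices form a copy of a fixed connected graph $H$ with $n$ vertices, and they know who represents which vertex of $H$. In every time step a player may keep silent or name their own vertex, but must not err. G\"unther and Musta\c{t}\u{a} solved the case where $H$ is an edge, in which the waiting time is at most linear, and asked about other $H$. We study the longest finite wait for the first answer on graphs $G$ with $N$ vertices. Call a vertex of $H$ \emph{dominated} if its neighborhood is contained in that of another vertex. If $H$ has an edge with two undominated ends, the longest wait is $N^{n-1}$ up to a polylogarithmic factor, even if the players may agree on a strategy. Otherwise it is $O(N^{n-3/2})$. If no two vertices of $H$ have the same neighborhood, its order is exactly $N^{n-1}$. For a star its order is $N^{3/2}$ with two leaves and $N^2$ with three or more. This determines the exponent for every tree.
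\end{abstract}

\raggedbottom
\setlength{\parindent}{0pt}
\setlength{\parskip}{1ex}

\section{Introduction}

\subsection{The original game}

Two people carry consecutive positive integers on their foreheads, and at every tick of a clock either may announce their own number. Whoever sees a $1$ answers at once. Each silent tick rules out the smallest pair that is still possible, so sooner or later somebody speaks. The puzzle is known as the Conway paradox \cite{CP,EGS}.

G\"unther and Musta\c{t}\u{a} \cite{GM} put the two players on an edge of a finite connected graph $G$. They proved that every edge is guessed exactly when $G$ is a tree, and that no agreement between the players is faster than repeatedly cutting off leaves. The wait is then the height of a subtree, so it is at most linear in the size of $G$.

At the end of their paper they propose to place $n$ players on a subgraph of $G$ isomorphic to a known graph $H$, and they ask how this game runs. We treat the variant in which the players know their positions in $H$. Our question is how much is left of the linear bound. Let $T_H(N)$ be the longest finite time that perfect players may have to wait for the first answer on a graph with at most $N$ vertices. A simple count gives $T_H(N)\le nN^{n-1}$. One might expect far less for a sparse graph such as a path, in which each position is constrained by only two others. We will see that this is false.

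\subsection{Background}

Reasoning from silence is usually modeled by deleting possible worlds, as in the muddy children puzzle \cite{FHMV}. Here the worlds are the copies of $H$ in $G$, and $T_H(N)$ is the maximum running time of the deletion process. We know of no published bounds on it for three or more players, but similar questions have been studied for other processes. For $H$-bootstrap percolation, which adds edges, the maximum running time is bounded for trees and logarithmic for cycles; see the survey by Fabian, Morris and Szab\'o \cite{FMS}.

Two earlier constructions are close to ours. Berkholz \cite{B} determined the order of the number of nested steps needed by the $k$-consistency test. He forces Spoiler in a pebble game to run through all values of a counter, and gives Duplicator an escape whenever Spoiler deviates. We follow the same general plan. Bousquet, Durain, Pierron and Thomass\'e \cite{BDPT} obtain long reconfiguration sequences of independent sets by adding tokens that force an existing sequence to be run back and forth many times. We use this idea as well.

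Neither result applies to our game directly. Berkholz may design both of his structures and color their vertices, whereas our $H$ is prescribed and $G$ has no colors, so a player may be mistaken about which part of $G$ they are in. A long induced path of configurations is not enough either, because our game stops as soon as a single player has no alternative position.

\subsection{Organization of the paper}

Throughout, $H$ is a fixed connected graph with $n\ge2$ vertices, and implied constants depend only on $H$. We write $\Gamma(w)$ for the set of neighbors of $w$ in $H$. A vertex $w$ is \emph{dominated} by a vertex $y\ne w$ if $\Gamma(w)\subseteq\Gamma(y)$, and the two are \emph{twins} if equality holds.

In Section~\ref{sec:game} we describe the fastest strategy and prove the upper bounds. In particular, $T_H(N)=O(N^{n-3/2})$ if every edge of $H$ has a dominated end.

Section~\ref{sec:slow} contains the main result, which says that this is the only obstruction. If some edge of $H$ has two undominated ends, and $s$ vertices of $H$ have a twin, then
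\[
T_H(N)=\Omega\bigl(N^{n-1}/(\log N)^s\bigr).
\]
It follows that $T_H(N)=\Theta(N^{n-1})$ for every $H$ without twins, and that $T_H(N)=N^{n-1-o(1)}$ for every tree other than a star.

Stars are settled in Section~\ref{sec:stars}. The order is $N^{3/2}$ for two leaves and $N^2$ for any fixed number of leaves from three on. Section~\ref{sec:future} lists what remains open.

\section{Multiplayer game on simple graphs}\label{sec:game}

The players are the vertices of $H$. A \emph{placement} in a finite simple graph $G$ is an injective map $w\mapsto x_w$ from $V(H)$ to $V(G)$ that sends edges to edges. The copy need not be induced. Player $w$ knows $G$, $H$ and $x_y$ for every $y\neq w$, and hears whatever is said. A (deterministic) strategy is \emph{correct} if it leads to no wrong answer for any placement.

\subsection{Strategy}

\begin{definition}
The \emph{$w$-line} through a placement $x$ consists of all placements that agree with $x$ outside $w$. In each of the steps $1,2,\ldots$, delete simultaneously all placements that are the only remaining element of some line. The \emph{waiting time} $\tau(x)$ is the step in which $x$ is deleted, or $\infty$ if it never is. We let $T_H(N)$ be the largest finite waiting time in a graph with at most $N$ vertices.
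\end{definition}

With the convention $\max\emptyset=0$, we have
\begin{equation}\label{eq:rec}
\tau(x)=1+\min_w\ \max\{\tau(x') : x'\ne x \text{ lies on the $w$-line through } x\}.
\end{equation}
The following lemma justifies the definition. Its proof is the argument of \cite[Lemma~2.1]{GM}.

\begin{lemma}\label{lem:strategy}
Under a correct strategy, nobody speaks at the placement $x$ before time $\tau(x)$. There is a correct strategy under which the first answer comes at time $\tau(x)$ whenever this is finite.
\end{lemma}
\begin{proof}
We show by induction on $t$ that a first answer at time $t$ implies $\tau(x)\le t$. Suppose $w$ gives this answer. At every other placement $x'$ of the $w$-line somebody speaks before time $t$, for otherwise $w$ would give the same answer there. So $\tau(x')<t$, and $\tau(x)\le t$ by \eqref{eq:rec}.

Conversely, let a player answer at time $t$ if nobody has spoken yet and their line contains exactly one placement of waiting time at least $t$. By induction, silence before time $t$ is equivalent to $\tau(x)\geq t$. This strategy therefore has the required properties.
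\end{proof}

\begin{remark}
If the players speak in turns, they can simulate one simultaneous step by $n$ steps. All our asymptotic bounds thus hold in that variant too.
\end{remark}

We will read \eqref{eq:rec} as a contest. In each round \emph{Spoiler} calls a player, and \emph{Duplicator} must move this player to another vertex so that a placement results. Spoiler wins when she cannot. Then $\tau(x)$ is the number of rounds he needs from $x$.

A \emph{class} is a maximal set of players with the same neighborhood. Classes are independent sets. Two classes are either completely joined, in which case we call them \emph{adjacent}, or have no edge between them.

\begin{lemma}\label{lem:safe}
Suppose that to the classes $K$ we have assigned disjoint sets $X_K\subseteq V(G)$ with $|X_K|>|K|$, such that the sets of adjacent classes are completely joined. If $x$ places each class $K$ inside $X_K$, then $\tau(x)=\infty$.
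\end{lemma}
\begin{proof}
When a player of $K$ is called, Duplicator uses an unoccupied vertex of $X_K$.
\end{proof}

\subsection{How long can they wait?}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item $T_H(N)\le nN^{n-1}$.
\item If every edge of $H$ has a dominated end, then $T_H(N)=O(N^{n-3/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) There are at most $nN^{n-1}$ lines, and each causes at most one deletion. Hence at most $nN^{n-1}$ placements have finite waiting time. At least one of them is deleted in each step until the process stops.

(ii) Let $\tau(x^T)=T<\infty$. Using \eqref{eq:rec} for $t=T,\ldots,1$, choose placements $x^t$ with $\tau(x^t)=t$ and players $w_t$ as follows: all other elements of the $w_t$-line $\ell_t$ through $x^t$ have smaller waiting time, and $x^{t-1}\in\ell_t$ if $t\geq 2$. The lines $\ell_t$ are distinct. Since $\ell_t$ and $\ell_{t-1}$ meet, $w_t\ne w_{t-1}$. By assumption, these two players are nonadjacent or one of them is dominated. So it suffices to bound the number of indices $t$ of each of the following two kinds, for fixed players $w\neq y$:
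\begin{itemize}
\item[(a)] $w_t=w$, where $w$ is dominated by $y$;
\item[(b)] $w_t=w$ and $w_{t-1}=y$, where $w$ and $y$ are nonadjacent.
\end{itemize}
The two players are nonadjacent in case (a) as well. Fix the positions of the other $n-2$ players. Let $A$ be the set of remaining vertices that are adjacent to the positions of all neighbors of $w$, and define $B$ likewise for $y$. The possible positions of $w$ and $y$ are the pairs in $A\times B$ with distinct entries.

Suppose that $r$ of the indices $t$ under consideration have a line $\ell_t$ with these fixed positions. Then $r\le |A|$. In case (a) this follows from $r\le|B|$ and $B\subseteq A$. In case (b) the lines $\ell_{t-1}$ are $r$ distinct $y$-lines with the same fixed positions. Thus the $r$ disjoint lines $\ell_t$ contain at least $r(r-1)$ placements, all of finite waiting time.

Summing over the at most $N^{n-2}$ choices of fixed positions gives $\sum r(r-1)\le nN^{n-1}$. By the Cauchy--Schwarz inequality, $\sum r\le N^{n-2}+\sqrt n\,N^{n-3/2}$.
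\end{proof}

\section{Graphs on which the game is slow}\label{sec:slow}

In this section $uv$ is an edge of $H$ with two undominated ends. We first build a long sequence of placements, the track. The players $u$ and $v$ run back and forth along a path, and the others act as the digits of a counter. We then add a bounded number of vertices which allow Duplicator to answer when Spoiler calls the wrong player.

\subsection{Ordering the classes}

A class $L$ is \emph{above} a class $K$ if the neighborhood of $K$ is a proper subset of that of $L$. In this case $K$ and $L$ are not adjacent. A class is \emph{maximal} if no class is above it.

If one of two adjacent classes is replaced by a class above it, the two remain adjacent. Hence every class has a maximal neighbor. For the same reason, any two maximal classes are connected by a walk through maximal classes.

List the maximal classes first, beginning with $\{u\},\{v\}$, so that each one after the first is adjacent to an earlier one. Continue with the other classes in order of nonincreasing degree. Then every class above a class $W$ is earlier than $W$. Give each class except $\{u\}$ a \emph{parent}, namely an earlier maximal class adjacent to it. This defines a tree $\mathcal T$ on the classes. Finally, order the players in each class and call the last one its \emph{leader}.

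\subsection{The track}

We add the classes in the order of the list. At each stage we have a graph whose vertex set is the disjoint union of sets $V_w$, one for each player added so far. Edges run between $V_w$ and $V_y$ only if $wy\in E(H)$. Put $V_K=\bigcup_{w\in K}V_w$. If $w$ is the leader of $K$, then each vertex of $V_w$ \emph{points} to a neighbor of $K$ in $\mathcal T$.

Let $z$ be a placement of the players added so far, with $z_w\in V_w$ for all $w$. We write $z(K)$ for the set of vertices occupied by $K$, and say that $K$ points where the vertex of its leader points. The \emph{view} of $K$ is the set of vertices occupied by the neighbors of $K$. Let $D_K(z)$ be the set of common neighbors of this view in $V_K$.

We maintain a sequence $z^0,\ldots,z^\ell$ of such placements, the \emph{track}, and a walk $K(0),\ldots,K(\ell+1)$ in $\mathcal T$ with the following properties.
\begin{itemize}
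\item[(T1)] In $z^t$ the classes $K(t)$ and $K(t+1)$, called \emph{active}, point to each other. Every other class points along $\mathcal T$ towards them.
\item[(T2)] For $1\le t\le\ell$, the placement $z^t$ arises from $z^{t-1}$ by moving one player of $K=K(t)$. Unless this is one of the \emph{counting moves} defined below, $K$ is maximal, the player is its leader, and $D_K(z^t)=z^{t-1}(K)\cup z^t(K)$.
\item[(T3)] For $(K,z)=(K(0),z^0)$ and for $(K,z)=(K(\ell+1),z^\ell)$, the class $K$ is maximal and $D_K(z)=z(K)$. The two views concerned, the \emph{end views}, are different.
\end{itemize}
All views of a class $K$ have the same size. Its view during one of its moves has more than $|K|$ common neighbors in $V_K$, so it is not an end view. This gives:
\begin{itemize}
\item[$(*)$] Suppose that the old neighbors of a new vertex of $V_K$ form an end view of $K$. Then this vertex does not enter $D_K$ at any old move of $K$, nor at the other end if that end also belongs to $K$.
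\end{itemize}

\paragraph{The start.} Take a path with $M_0+1$ edges whose vertices lie alternately in $V_u$ and $V_v$, each pointing to the other class. The track consists of its edges in order, and the walk alternates between the two classes. Properties (T1)--(T3) are immediate. We call these $M_0$ moves, and their later repetitions, \emph{base moves}.

\paragraph{Prolonging an end.} Let $K=K(\ell+1)$, and let $K'$ be a maximal neighbor of $K$ in $\mathcal T$ that has already been added. Create a vertex for the leader of $K$ which points to $K'$ and is joined exactly to the view of $K$ in $z^\ell$. Move the leader there and append $K'$ to the walk. Then (T1) holds, and (T2) follows from $(*)$ and the old (T3). The new end view contains the new vertex, whose neighborhood in $V_{K'}$ is $z^\ell(K')$. Together with $(*)$, this gives (T3). The same operation is possible at $z^0$.

\paragraph{Adding a class.} Let $W=\{w_1,\ldots,w_m\}$ be the next class, with leader $w_m$ and parent $P$. Let $C$ be a maximal neighbor of $P$ in $\mathcal T$ that has already been added. Denote the leaders of $P$ and $C$ by $p$ and $c$. After $O(1)$ prolongations, the walk begins with $P,C$ and ends with $C,P$. Put $f^0=z^0$ and $f^1=z^\ell$.

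Fix an even number $M=M_W$ and write $[M]=\{1,\ldots,M\}$. Create \emph{registers} $a_{k,i}\in V_{w_k}$ for $k\in[m]$ and $i\in[M]$, and join them to all old vertices of the classes adjacent to $W$. Those of $w_m$ point to $P$. A point $\alpha\in[M]^m$ stands for the position of $W$ in which $w_k$ occupies $a_{k,\alpha_k}$.

For $i\in[M-1]$ let $\mu_i=M$ if $i$ is odd, and $\mu_i=1$ otherwise. Consider the \emph{boxes}
\[
B_{1,i}=\{i,i+1\}\times[M]^{m-1},\qquad
B_{j,i}=\{1\}^{j-2}\times\{\mu_i\}\times\{i,i+1\}\times[M]^{m-j}\quad(2\le j\le m).
\]
In $B_{j,i}$, pair the points that differ only in coordinate $j$. By induction on $m$, these pairs form a path through all of $[M]^m$ from $(1,\ldots,1)$ to $(1,\ldots,1,M)$. It is the usual reflected Gray code. The boxes $B_{1,i}$ with odd $i$ have \emph{type} $1$, and all others have type $0$. The pairs of type $1$ form a perfect matching, so the steps of the path have types $1,0,1,\ldots,0,1$. Hence each point lies in exactly one box of each type, except that the two ends lie in no box of type $0$.

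For every box $B=B_{j,i}$ we build a \emph{ladder}. Its \emph{owner} is $w_j$, and its \emph{foot} is $f=f^\varepsilon$, where $\varepsilon$ is the type of $B$. A \emph{test} is a pair $(k,\beta)$ with $j<k\le m$ and $1\le\beta\le\lceil\log_2M\rceil$. Let $d\geq0$ be the number of tests. The ladder consists of sets $R_0,\ldots,R_{2d+2}$ of new vertices, its \emph{rungs}. The even rungs lie in $V_p$ and the odd ones in $V_c$. Each of $R_2,R_4,\ldots,R_{2d}$ belongs to one test and has two vertices. Every other rung has one vertex, and the vertex of $R_{2d+2}$ is the \emph{top}. With $R_{-1}=\{f_c\}$, which we do not count as part of the ladder, the new edges are as follows.
\begin{itemize}
\item $R_{r-1}$ is completely joined to $R_r$ for $0\le r\le 2d+2$.
\item Each ladder vertex is joined to $f_y$ for every old player $y\notin\{p,c\}$ adjacent to its class.
\item Each ladder vertex whose class is adjacent to $W$ is joined to all registers used by points of $B$, with one exception. In the rung of the test $(k,\beta)$, one vertex omits the registers $a_{k,h}$ for which the $\beta$-th binary digit of $h-1$ is $0$, and the other omits those for which it is $1$.
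\end{itemize}
The top points to $W$. The other ladder vertices point to $C$ if they lie in $V_p$, and to $P$ if they lie in $V_c$.

If $W$ is at a point of $B$, each rung has exactly one vertex compatible with this position. Starting from the foot, the players $p,c,p,\ldots,p$ can therefore climb to $R_0,R_1,\ldots,R_{2d+2}$. Then the owner switches between $a_{j,i}$ and $a_{j,i+1}$, which is a \emph{counting move}. Afterwards $p$ and $c$ retrace their steps to the foot.

The new track begins with $W$ at $(1,\ldots,1)$ and runs through the old track from $f^0$ to $f^1$. It makes the first step of the Gray code on the appropriate ladder, runs back to $f^0$, makes the second step, and so on. After $M^m$ runs it stops at $f^0$. The new walk consists of the moving classes, with $P$ added at both ends.

\begin{lemma}\label{lem:track}
The new track satisfies (T1)--(T3). In later stages a ladder vertex receives no new neighbors other than registers of later classes.
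\end{lemma}
\begin{proof}
Property (T1) follows from the choice of pointers.

At an old move, no old vertex leaves $D_K$, since the registers are joined to all old vertices of adjacent classes. No ladder vertex enters it either. For $R_0$ this is $(*)$. Any other ladder vertex in $V_p$ has no old neighbor in $V_c$, and a ladder vertex in $V_c$ has no old neighbor in $V_p$.

For the same reasons, at the placement $f^\varepsilon$ with $W$ at $\alpha$, the set $D_P$ consists of $f^\varepsilon(P)$ and the rungs $R_0$ of the boxes of type $\varepsilon$ containing $\alpha$. There is no such box at the two new ends, and exactly one otherwise. This proves (T2) for the moves between a foot and $R_0$. It also proves (T3), as the two end views contain different registers.

During any other move of $p$ or $c$ on a ladder, the other of these two players stands on a rung $R_r$. The neighbors of that vertex in $V_K$, where $K$ is the moving class, are the vertices of the non-leaders of $K$ and those of $R_{r-1}\cup R_{r+1}$. Exactly one vertex in each of $R_{r-1}$ and $R_{r+1}$ is compatible with the position of $W$. This completes (T2).

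Finally, the first and last placements of a track never contain a ladder vertex. Apart from registers, new vertices have old neighbors only in these placements.
\end{proof}

\subsection{Completing the graph}

Suppose all classes have been added. For each class $L$ we create the following \emph{groups}, each of $n+1$ \emph{auxiliary} vertices:
\begin{itemize}
\item a group $S_{L,K}$ for each neighbor $K$ of $L$ in $\mathcal T$, which \emph{avoids} the vertices of $V_K$ that point to $L$;
\item a group $E_{L,y}$ for each player $y$ adjacent to $L$, which \emph{avoids} $V_y$.
\end{itemize}
The \emph{part} $U_L$ consists of $V_L$ and these groups. Join each auxiliary vertex of $U_L$ to all vertices in the parts of classes adjacent to $L$, except those it avoids. Then delete two kinds of edges for every ladder. Here $w\in W$ is its owner, $P$ is the parent of $W$, and $p$ is the leader of $P$.
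\begin{itemize}
\item[(D1)] Delete all edges between the ladder and the groups $E_{L,w}$.
\item[(D2)] For each class $L$ above $W$, delete the edges from the top to the auxiliary vertices of $U_L$, with two exceptions. Keep the edges to the groups $E_{L,y}$ with $y\in P\setminus\{p\}$. Also keep the edge to the first vertex $\sigma_L$ of $S_{L,K}$, where $K$ follows $L$ on the path from $L$ to $P$ in $\mathcal T$.
\end{itemize}
The result is our graph $G$. Its edges run only between parts of adjacent classes, and any two auxiliary vertices in such parts are joined.

\subsection{Why does the game end?}

\begin{lemma}\label{lem:spoiler}
Every placement of the track has finite waiting time in $G$.
\end{lemma}
\begin{proof}
If the neighbors of a class $K$ stand in their own parts, a player of $K$ can move only within $U_K$ or to the part of a class above $K$. Moreover, if $K$ is active in a placement $z$ of the track, no auxiliary vertex of $U_K$ is available. Indeed, $E_{K,y}$ avoids $z_y$, and by (T1) every neighbor $K'$ of $K$ in $\mathcal T$ points to $K$, which excludes $S_{K,K'}$.

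Spoiler always calls the player who makes the next move of the track. By (T2), Duplicator must follow the track except possibly at counting moves. By (T3), Spoiler wins once $z^\ell$ is reached.

Suppose she deviates at a counting move from $z$, in which the owner $w=w_j\in W$ of a ladder is called. We use the notation of that ladder. Player $p$ is on the top, so there are two possibilities.

\emph{She moves $w$ to the part of a class $L$ above $W$.} Every such class is earlier than $W$ and adjacent to $P$. By the construction and Lemma~\ref{lem:track}, the neighbors of the top in $V_L$ are the vertices of $z(L)$. By (D2), all common neighbors of $z(P)$ in $U_L$ therefore lie in $z(L)\cup\{\sigma_L\}$. So $w$ is now on $\sigma_L$, and all these common neighbors are occupied.

Spoiler calls a player of $L$. No neighbor of $L$ has moved, because no class is adjacent to a class above it. Hence this player can only go to $\sigma_{L'}$ for some $L'$ above $L$. Spoiler then calls a player of $L'$, and so on. The same argument applies each time and the neighborhoods increase strictly, so he wins.

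\emph{She moves $w$ to a register in $V_{w_k}$ with $k>j$.} Now two registers of $V_{w_k}$ are occupied. Their indices, reduced by one, differ in some binary digit $\beta$. Neither vertex in the rung of the test $(k,\beta)$ is adjacent to both. Spoiler calls $p,c,p,\ldots$ alternately.

The classes $P$ and $C$ are maximal, so the called player stays in their own part $U_K$. The other of $p$ and $c$ is on the ladder, so $E_{K,w}$, if it exists, is excluded by (D1). Every player $y\ne w$ is still in $V_y$, which excludes $E_{K,y}$. Since $j<m$, the leader of $W$ has not moved, and all neighbors of $K$ in $\mathcal T$ point to $K$ when it is called. This excludes the remaining groups.

Thus the called player must move to a rung next to that of the other one. Their present rung offers no alternative, because $w_{j+1},\ldots,w_m$ have not moved. So the two are driven down the ladder, and Duplicator is stuck when the rung of $(k,\beta)$ is needed.
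\end{proof}

\subsection{Why does it take so long?}

\begin{lemma}\label{lem:duplicator}
If the track contains $\Lambda$ base moves, then one of its placements has waiting time at least $\lfloor\Lambda/2\rfloor$ in $G$.
\end{lemma}
\begin{proof}
Duplicator keeps in mind a placement $z=z^t$ of the track. We show that she can answer as long as $0<t<\ell$.

\emph{Reserves.} If $z$ contains a ladder vertex, it belongs to the ascent or descent of one ladder. We then call the class $W$ of the owner \emph{special}, and let $z^W$ be the placement at the same height on the other side of the counting move. It differs from $z$ only in the register of the owner. An active class $K$ that is not special is \emph{live}, and we let $z^K$ be the neighbor of $z$ on the track reached by moving $K$. This is not a counting move. All other classes are \emph{idle}. The parent of a special class is live, and it is the only live class if $z$ contains the top.

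Each class $K$ gets a \emph{reserve} $r_K$. If $K$ is live or special, this is the vertex of $z^K(K)\setminus z(K)$. If $K$ is idle and points to $K'$ in $z$, it is the first vertex of $S_{K,K'}$. Put $X_K=z(K)\cup\{r_K\}$. We claim:
\begin{itemize}
\item[$(**)$] For adjacent classes $K$ and $L$, the only possible non-edge between $X_K$ and $X_L$ is $r_Kr_L$. It can occur only if one of the classes is live and neither is special.
\end{itemize}
If $K$ is live or special, $r_K$ is joined to $z(L)$ because $z^K$ is a placement. If $K$ is idle and points to $K'$, then $K'$ does not point back, so $r_K$ avoids no vertex of $z$. If (D2) applies to $K$ and a top in $z$, then $r_K=\sigma_K$ by (T1), and the edge was kept.

It remains to compare reserves. Those of two idle classes are auxiliary, hence joined. The reserve of a special class is a register, which can point only to its live parent, so no idle reserve avoids it. Finally, if $K$ is live and $W$ is special, then switching the owner's register in $z^K$ gives another placement of the track. This proves $(**)$.

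\emph{The invariant.} In the actual placement, call a player $y$ \emph{missing} if no vertex of $V_y$ is occupied by anybody. A class is \emph{broken} if it has a missing player, and \emph{intact} if it occupies the same set as in $z$. Duplicator maintains the following: every class $K$ stands inside $X_K$ and is intact or broken, and at most one live class is broken. Note that the owner $w$ in a special class $W$ is then not missing, since $X_W$ has two vertices in $V_w$ and only one unoccupied vertex.

Suppose Spoiler calls a player of the class $L$.

\emph{Case 1: $L$ is special, or $L$ has no broken neighbor $L'$ such that $L$ or $L'$ is live.} She moves the player to the unoccupied vertex of $X_L$, which is legal by $(**)$. If $L$ is now intact or broken, the invariant holds, since for live $L$ any other live class is adjacent to $L$ and hence intact.

Otherwise $L$ is live or special and occupies $z^L(L)$. She then replaces $z$ by $z^L$, so that $L$ is intact. If $L$ is special, the sets $X_K$ and the live classes do not change. If $L$ is live, the status or reserve can change only for $L$ and classes adjacent to it, all of which are intact. In both cases the invariant is restored.

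\emph{Case 2: $L$ is not special and has a broken neighbor $L'$ such that $L$ or $L'$ is live.} We show that she can reach a placement of infinite waiting time. Choose $L'$ to be live if possible. Then we may write $\{L,L'\}=\{K,K'\}$, where $K$ is live and no live class other than $K$ is broken.

She picks a missing player $y_0\in L'$ and moves the called player into $E_{L,y_0}$. Afterwards $L$ has a missing player too, since fewer than $|L|$ vertices of $V_L$ are occupied. So there are missing players $y\in K$ and $y'\in K'$, one of which is $y_0$. For each class $J$ put
\[
Y_J=\begin{cases}
E_{K,y'}&\text{if } J=K,\\
E_{J,y}&\text{if $J$ is adjacent to $K$},\\
S_{J,J'}&\text{otherwise, where $J$ points to $J'$ in $z$.}
\end{cases}
\]
We claim that, after the move, $Y_J$ is joined to all vertices occupied by neighbors of $J$. As $Y_L=E_{L,y_0}$, this also shows that the move is legal. An occupied vertex outside $z$ is auxiliary, or $r_K$, or the reserve of the special class. There are three reasons why an edge might be absent.
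\begin{itemize}
\item \emph{Avoided vertices.} The groups in the first two lines avoid no occupied vertex, because $y$ and $y'$ are missing. In the third line $J$ is not active, so $J'$ does not point to $J$ in $z$. Also $J'\ne K$, and the reserve of a special class can point only to a live class.
\item \emph{(D1).} Suppose a vertex of a ladder with owner $w$ is occupied. If $z$ meets this ladder, then $w$ is not missing, so $w\notin\{y,y'\}$. Otherwise the vertex is $r_K\in R_0$, and $K$ is the parent of the class of $w$. Then only the groups $E_{J,y}$ are concerned, and $y\ne w$.
\item \emph{(D2).} An occupied top lies in $U_K$: it is either $r_K$, or it lies in $z$ and its class is the only live one. So only the groups $E_{J,y}$ are concerned. The leader of $K$ is not missing, hence differs from $y$, and these edges were kept.
\end{itemize}
This proves the claim. Lemma~\ref{lem:safe} now applies to the sets consisting of $Y_J$ and the vertices occupied by $J$.

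\emph{Counting the rounds.} Start at a placement $z^t$ preceded by $\lfloor\Lambda/2\rfloor$ base moves. In each round of Case 1, the number of base moves preceding $z$ changes by at most one. Thus at least $\lfloor\Lambda/2\rfloor$ rounds pass before $z$ is an end of the track.
\end{proof}

\begin{theorem}\label{thm:main}
Let $H$ be a connected graph with $n$ vertices, $s$ of which have a twin. If $H$ has an edge with two undominated ends, then
\[
T_H(N)=\Omega\bigl(N^{n-1}/(\log N)^s\bigr).
\]
Consequently, $T_H(N)=N^{n-1-o(1)}$ if and only if $H$ has such an edge.
\end{theorem}
\begin{proof}
The initial path has $M_0+2$ vertices. A class $W$ contributes $|W|M_W$ registers and fewer than $|W|M_W$ ladders, each with at most $3+3(|W|-1)\lceil\log_2M_W\rceil$ vertices. Prolongations and auxiliary groups contribute $O(1)$ vertices. For large $N$ we can therefore keep $G$ within $N$ vertices while choosing $M_0=\Theta(N)$, $M_W=\Theta(N)$ if $|W|=1$, and $M_W=\Theta(N/\log N)$ otherwise. The number of base moves is
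\[
\Lambda=M_0\prod_{W\ne\{u\},\{v\}}M_W^{|W|}=\Theta\bigl(N^{n-1}/(\log N)^s\bigr).
\]
Lemmas~\ref{lem:spoiler} and~\ref{lem:duplicator} give the bound, and Theorem~\ref{thm:upper} gives the equivalence.
\end{proof}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item If $H$ is connected and has no twins, then $T_H(N)=\Theta(N^{n-1})$. This includes all paths with $n\ne3$ and all cycles with $n\neq4$.
\item If $H$ is a tree but not a star, then $T_H(N)=N^{n-1-o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Every class has a maximal neighbor, so some two maximal classes are adjacent. In the absence of twins, they are single undominated vertices.

(ii) Some edge joins two vertices of degree at least two. If one of them were dominated, $H$ would contain a cycle of length four.
\end{proof}

\section{Multiplayer game on stars}\label{sec:stars}

Let $H=K_{1,m}$ with $m\ge2$. We use incidence graphs of points and blocks, with the center on a block and the leaves on $m$ of its points. The next lemma repeats one long sequence of $m$-sets on every non-vertical line of an affine plane. Sequences of this kind are familiar from work on the diameter of simplicial complexes, see Santos \cite{S}.

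\begin{lemma}\label{lem:star}
Let $q$ be a prime, and let $I_0,\ldots,I_\lambda$ be distinct $m$-subsets of $[q-3]$ with $I_0\cap I_\lambda=\emptyset$. Suppose that each $F_t=I_{t-1}\cap I_t$ has $m-1$ elements and lies in no further set of the sequence. Then some graph with $O(q^2+\lambda)$ vertices has a placement of $K_{1,m}$ whose waiting time is finite and at least $q^2\lambda/2$.
\end{lemma}
\begin{proof}
List the pairs $(\alpha_i,\beta_i)\in\mathbb F_q^2$, $1\le i\le q^2$, so that consecutive pairs agree in one coordinate. The \emph{main block} $b_i$ has one point in each \emph{column} $\xi\in[q-1]$, namely
\[
(\xi,\lfloor i/2\rfloor)\ \text{ if }\xi\in I_0,\qquad
(\xi,\lceil i/2\rceil)\ \text{ if }\xi\in I_\lambda,\qquad
(\xi,\alpha_i\xi+\beta_i)\ \text{ otherwise}.
\]
In the first two cases the second entry is an integer and is not reduced modulo $q$. There are no other points. The blocks $b_i$ and $b_{i+1}$ share exactly their points in the columns $I_\lambda$ if $i$ is odd, and in the columns $I_0$ if $i$ is even. Any other two main blocks share at most one point.

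We add two kinds of blocks. For $0<t<\lambda$, the block $d_t$ is the union of the columns in $I_t$. For each $(m-1)$-subset $F$ of some $I_t$, the block $e_F$ is the union of the columns in $F$, together with the columns $q-2$ and $q-1$ if $F$ is none of $F_1,\ldots,F_\lambda$. The incidence graph has $O(q^2+\lambda)$ vertices.

Write $(i,t)$ for the placement, up to the order of the leaves, with the center on $b_i$ and the leaves on its points in the columns $I_t$. Consider the chain
\[
(1,0),(1,1),\ldots,(1,\lambda),(2,\lambda),\ldots,(2,0),(3,0),\ldots,(q^2,\lambda).
\]

\emph{Spoiler wins by following the chain.} When the center is to move, the only other block containing the leaves is the next main block, and at the end there is none. Now suppose a leaf is to move while the others stay in the columns $F_t$. If Duplicator deviates, the leaves occupy columns $F_t\cup\{\xi\}$ that do not form a set of the sequence. So they lie in no other main block and in none of $d_1,\ldots,d_{\lambda-1}$. A block $e_F$ containing them would need $F=F_t$, but that block has only $m-1$ columns. Spoiler calls the center and wins.

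\emph{Duplicator can answer at any inner placement $(i,t)$ of the chain.} Suppose a leaf is called, and let $F$ be the set of columns of the other leaves. If $F$ is one of $F_1,\ldots,F_\lambda$, she makes a step along the chain. Otherwise she moves the leaf to column $q-1$. Then the leaves lie among the $m+1$ common points of $b_i$ and $e_F$, and Lemma~\ref{lem:safe} applies.

If the center is called and $t\in\{0,\lambda\}$, she makes a step along the chain. For other $t$ she moves it to $d_t$, and she returns to $(i,t)$ if the next call is the center again. If the next call is a leaf, she moves it to an unoccupied point in the columns $F$ of the other leaves. These columns have at least $3(m-1)\geq m+1$ points, all common to $d_t$ and $e_F$, so Lemma~\ref{lem:safe} applies again.

Hence Spoiler has to drive her to an end of the chain, by at most one step per round. From the middle this takes at least $q^2\lambda/2$ rounds.
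\end{proof}

\begin{theorem}\label{thm:stars}
\begin{enumerate}
\item $T_{K_{1,2}}(N)=\Theta(N^{3/2})$.
\item $T_{K_{1,m}}(N)=\Theta(N^2)$ for every fixed $m\ge3$.
\end{enumerate}
\end{theorem}
\begin{proof}
For both lower bounds we apply Lemma~\ref{lem:star} with $\lambda=O(q^2)$. By Bertrand's postulate, we can choose a prime $q=\Theta(\sqrt N)$ for which the graph has at most $N$ vertices.

(i) The upper bound is Theorem~\ref{thm:upper}(ii). For the lower bound take $I_t=\{t+1,t+2\}$ for $0\le t\le q-5$. The waiting time is $\Omega(q^3)$.

(ii) Suppose $2\le\tau(x)<\infty$, with the center on $b$. Then some $b'\ne b$ is adjacent to the positions of all leaves. By Lemma~\ref{lem:safe}, $b$ and $b'$ have no further common neighbor. So the pair $(b,b')$ determines $x$ up to the order of the leaves, and thus determines $\tau(x)$. All values up to the largest finite waiting time occur, hence $T_{K_{1,m}}(N)\le N^2$.

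For the lower bound, choose an odd $k=\Theta(q)$ with $2k+2m\le q$. In $[q-3]$, take distinct elements $\xi_1,\ldots,\xi_k,\eta_1,\ldots,\eta_k$ and a set $Z$ of $m-3$ further elements. For $i=1,\ldots,k$, list the sets
\[
Z\cup\{\xi_j,\xi_{j+1},\eta_i\},\qquad 1\le j<k,
\]
with $j$ increasing for odd $i$ and decreasing for even $i$. Between the runs $i$ and $i+1$, insert $Z\cup\{\xi_k,\eta_i,\eta_{i+1}\}$ if $i$ is odd and $Z\cup\{\xi_1,\eta_i,\eta_{i+1}\}$ if $i$ is even. Consecutive sets meet in a set $Z\cup\{\xi_j,\eta_i\}$, which lies in no third one.

Finally, replace the elements of the last set one at a time by $m$ unused elements, beginning with $\xi_{k-1}$. This preserves the condition on intersections and makes the two ends disjoint. We obtain $\lambda=\Theta(q^2)$ and a waiting time of $\Omega(q^4)$.
\end{proof}

\begin{example}
A hundred players on a star never have a finite wait longer than $N^2$. Detach one leaf from the center and attach it to another leaf. By Corollary~\ref{cor:main}, the same hundred players may now have to wait for $N^{99-o(1)}$ steps.
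\end{example}

\section{Further directions}\label{sec:future}

The logarithms in Theorem~\ref{thm:main} come from the tests on the ladders, and we do not know whether they can be removed. Theorem~\ref{thm:stars} shows that the bound $O(N^{n-3/2})$ is attained for $n=3$. Apart from stars, we have not determined the exponent for graphs in which every edge has a dominated end. The smallest open case is the cycle of length four.

Our graphs also contain placements at which nobody ever speaks. It would be interesting to find the longest wait on graphs where every copy of $H$ is eventually guessed, since these are the analogues of the trees in \cite{GM}. The variant in which the players do not know their positions in $H$ is not treated here either.

\end{document}
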